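# GRADIENT DESCENT WITH A FROZEN JACOBIAN HAS A CRITICAL RANK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Backpropagation differentiates a network anew at every step. A recent alternative computes the Jacobian once, truncates it to rank $r$, and reuses it alongside the true forward pass. The truncation is introduced to save memory. We ask whether keeping more of the Jacobian is always safe, and show that it is not. For wide two-layer ReLU networks on the sphere with random-sign output weights, we find a sharp transition in the lazy limit. Let $N$ be the highest frequency retained, and let $\theta$ be the largest angle through which linearized training turns a neuron. If $N\theta<\pi/2$, the method converges, with error smaller than every inverse power of $N$. If $N\theta>\pi/2$, every state near the linearized solution is linearly unstable, and a vanishing change of the target makes the loss rise by an arbitrarily large factor during training. In particular, the exact untruncated Jacobian is unstable however lazy the network is. Both convergence and instability persist for sufficiently large finite networks and datasets.

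## 1 INTRODUCTION

In the lazy regime, the Jacobian of a network barely moves during training. Anonymous (2027) turn this into an algorithm. They store a rank-$r$ factorization of the initial Jacobian and apply it to residuals computed by the current, nonlinear network. We call this procedure *replay*.

Their two assumptions have separate roles. Laziness justifies freezing the Jacobian, and low rank makes it affordable to store. Their bound on the truncation error improves with $r$, which suggests that one would keep the whole Jacobian if memory allowed.

We ask how much of a frozen Jacobian can be kept before training becomes unstable. The question does not arise for the two methods closest to replay. Gradient flow is driven by the kernel $J_tJ_t^*$ and linearized training by $J_0J_0^*$, both positive semidefinite. Replay is driven by the *cross kernel* $J_tJ_0^*$. It computes a correction where a neuron started and applies it where the neuron is now. At a high enough frequency, even a tiny displacement reverses the sign of that correction.

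We make four contributions: (i) a description of the cross kernel of a two-layer ReLU network that remains valid where it is far from the tangent kernel in relative terms; (ii) convergence of replay at all ranks below an explicit critical value; (iii) instability at all ranks above it, with a matching constant; and (iv) a transfer of both behaviors to finite networks.

### 1.1 Notations

Fix $d\ge2$, and let $\mu$ be the uniform probability measure on the unit sphere $\mathbb S\subset\mathbb R^d$. Unmarked norms are $L^2(\mu)$ norms or operator norms. We write $\|\cdot\|_F$ for the Hilbert–Schmidt norm, $H^k$ for Sobolev spaces, and $\nabla$ for the covariant derivative on $\mathbb S$.

A neuron has an initial weight $w\sim\mu$ and an independent, fixed output weight $a$. The law of $a$ is bounded and symmetric, with $\mathbb Ea^2=1$. With $\sigma(t)=\max(t,0)$, the network is

$$f_W(x)=\epsilon^{-1}\,\mathbb E\big[a\,\sigma(W\cdot x)\big],\qquad W=w+\epsilon\,\xi(w,a).\tag{1}$$

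We train $\xi$ from zero under the square loss with inputs $x\sim\mu$. The Jacobian with respect to $\xi$ is $J_W$, its initial value is $J_0$, and $\epsilon\to0$ is the lazy limit.

The target $y$ is smooth, even and nonconstant. We take it even because the odd part of (1) is always linear. Positive constants $c,C$ may depend on $d$, $y$, the law of $a$, and the number $s$ in our theorems. They do not depend on $\epsilon$ or on the rank.

## 2 Related Work

**Lazy training and low-rank Jacobians.** The tangent kernel is due to Jacot et al. (2018), and the scaling (1) follows Chizat et al. (2019). Oymak et al. (2019) analyze gradient descent through the leading singular directions of the Jacobian. These works use the current Jacobian in each update. The spherical spectrum that we need was computed by Bach (2017) and Bietti & Mairal (2019).

**Training with stored derivatives.** Fixed or once-calibrated feedback is used by Lillicrap et al. (2016) and Xia et al. (2026). The closest work is Anonymous (2027), which introduces low-rank replay and bounds the error of one update, but does not analyze convergence.

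**Frozen derivatives in other fields.** Chord and frozen Landweber iterations are classical. Their convergence is usually proved under small derivative drift or structural conditions on the nonlinearity (Kaltenbacher et al., 2008). An inexact adjoint can destabilize even a linear iteration (Dong et al., 2019). The nearest analogues of our mechanism are the $90^\circ$ phase condition in adaptive filtering (Morgan, 1980) and low-pass filtering in iterative learning control (Bristow et al., 2006). In replay, the phase error is produced by learning itself and varies from neuron to neuron. We know of no earlier rank threshold for it.

**Techniques.** We borrow Peetre's (1975) maximal function, wave packets and Gårding-type inequalities (Zworski, 2012), high-order approximate solutions as used by Grenier (2000), and Chetaev's instability argument (Khalil, 2002).

## 3 Understanding replay in the lazy regime

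This section identifies rank with a frequency cutoff, describes the cross kernel, and states the transition. Proofs are in Appendices A–C.

Let $\Pi$ project onto the leading $r$ left singular functions of $J_0$. Replay is the flow

$$\dot\xi=J_0^*\,\Pi\,(y-f_W).\tag{2}$$

This is Algorithm 1 of Anonymous (2027) with exact singular vectors, full batches and infinitesimal steps.

### 3.1 Spectral perspective: rank as a frequency cutoff

For $\beta\in L^2(\mu)$ and $z\in\mathbb R^d$, define

$$V_\beta(z)=\int\beta(x)\,\sigma(z\cdot x)\,d\mu(x),\qquad u_\beta(z)=\int\beta(x)\,\mathbf 1\{z\cdot x>0\}\,x\,d\mu(x).$$

Away from the origin, $u_\beta$ is the Euclidean gradient of $V_\beta$ and depends only on the direction of $z$. Since $J_W^*\beta=a\,u_\beta(W)$, replay keeps the weights in the form $W=w+\epsilon a\,u_\alpha(w)$. Writing $F(\alpha)$ for the corresponding network, (2) becomes

$$\dot\alpha=\Pi\big(y-F(\alpha)\big),\qquad\alpha_0=0.\tag{3}$$

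For a spherical harmonic $\beta$ of degree $\ell$, the Funk–Hecke formula gives $V_\beta=c_\ell\beta$ on $\mathbb S$ (Bach, 2017, Appendix D), where

$$c_0=\tfrac12\int|x_1|\,d\mu,\qquad c_1=\frac1{2d},\qquad c_{\ell+2}=-\frac{\ell-1}{\ell+d+1}\,c_\ell .$$

On the sphere $u_\beta(w)=V_\beta(w)w+\nabla V_\beta(w)$. The tangent kernel $K=J_0J_0^*$ therefore has eigenvalues

$$\kappa_\ell=c_\ell^2\big(1+\ell(\ell+d-2)\big).$$

They vanish for odd $\ell\ge3$. The others satisfy $\kappa_1>\kappa_0>\kappa_2>\kappa_4>\cdots$ and $\kappa_\ell\asymp(1+\ell)^{-d}$.

Let $\mathcal H$ be the closed span of the linear and even harmonics. For even $N\ge2$, let $\mathcal H_N$ be its part of degree at most $N$. We take $\Pi$ to project onto $\mathcal H_N$, so that

$$r=d+\binom{N+d-1}{d-1}.$$

The choice $N=\infty$ means no truncation.

### 3.2 What a small drift does at high frequencies

Linearized training converges to $\alpha_*=K^{-1}y$, which is smooth. Put

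$$u_*=u_{\alpha_*},\qquad v=\nabla V_{\alpha_*},\qquad\theta=\epsilon\|v\|_\infty .$$

To first order, this solution turns neuron $(w,a)$ through the angle $\epsilon|a||v(w)|$. For $a=\pm1$, the largest such angle is $\theta$. The states near the linearized solution form the *tube*

$$\mathcal T_\delta=\{\alpha\in\mathcal H:\ \|u_\alpha-u_*\|_\infty\le\delta\}.$$

Differentiating $\langle\beta,F(\alpha)\rangle=\epsilon^{-1}\mathbb E[aV_\beta(W)]$ gives the cross kernel $DF(\alpha)=J_WJ_0^*$:

$$\langle\beta,DF(\alpha)h\rangle=\mathbb E\big[a^2\,u_\beta\big(w+\epsilon a\,u_\alpha(w)\big)\cdot u_h(w)\big].\tag{4}$$

The two factors are evaluated at different points, so oscillations acquire a phase proportional to $a$. Averaging this phase produces the function

$$\psi(s)=\mathbb E\big[a^2\cos(as)\big].$$

To make this precise, let $\phi_t$ be the flow of $v$ on $\mathbb S$. The operators $U_tg=(\operatorname{Jac}\phi_t)^{1/2}\,g\circ\phi_t$ form a unitary group $e^{itA}$, with $iA=v\cdot\nabla+\frac12\operatorname{div}v$. They act componentwise on vector-valued functions. Define a symmetric operator $G$ on $\mathcal H$, and two norms, by

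$$\langle\beta,Gh\rangle=\langle u_\beta,\psi(\epsilon A)u_h\rangle,\qquad\|h\|_K=\|u_h\|,\qquad\|h\|_\epsilon^2=\|h\|_K^2+\epsilon^d\|h\|^2 .$$

**Proposition 3.1 (The cross kernel).** *For all small $\delta,\epsilon>0$, all $\alpha\in\mathcal T_\delta$, and all $\beta,h\in\mathcal H$,*

$$\big|\langle\beta,(DF(\alpha)-G)h\rangle\big|\le C\sqrt{\delta+\epsilon}\;\|\beta\|_\epsilon\|h\|_K .$$

The tangent kernel corresponds to replacing $\psi$ by $1$.

### 3.3 The critical rank

Define

$$s_-=\inf\{s>0:\psi(s)\le0\},\qquad s_+=\inf\{s>0:\psi(s)<0\}.$$

These coincide whenever $\psi$ changes sign at its first zero. For $a=\pm1$, both equal $\pi/2$.

**Theorem 3.2 (Convergence below the threshold).** *Fix $s<s_-$. For all small $\epsilon$ and every $N$ with $N\theta\le s$, replay converges exponentially to an asymptotically stable equilibrium $\alpha_\infty$. For every $k\ge1$,*

$$\|\alpha_\infty-\Pi\alpha_*\|\le C\epsilon,\qquad\|y-F(\alpha_\infty)\|\le C_kN^{-k}.$$

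**Theorem 3.3 (Instability above the threshold).** *Fix $s>s_+$. There are $c,\delta>0$ such that the following hold for all small $\epsilon$ and every $N$ with $N\theta\ge s$, including $N=\infty$.*

*(a) At every point of $\mathcal T_\delta\cap\mathcal H_N$, the linearization of (3) has an eigenvalue with real part at least $c\epsilon^d$. For each $R$, once $\epsilon\le\epsilon_R$, the tube contains all equilibria with $\|\alpha\|\le R$.*

*(b) If $N<\infty$, the initial points in $\mathcal H_N$ from which the flow converges to a point of $\mathcal T_\delta$ form a Lebesgue null set.*

*(c) For each $M>1$, once $\epsilon\le\epsilon_M$, there is a target $y'\in\mathcal H$ with $\|K^{-1}y'-\alpha_*\|\le1/M$ on which replay from $\alpha_0=0$ satisfies*

$$\|y'-F(\alpha_{t_2})\|\ge M\,\|y'-F(\alpha_{t_1})\|>0\qquad\text{for some }t_1<t_2.$$

**The threshold is explicit.** For random-sign output weights, the theorems meet at

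$$N_c\sim\frac{\pi}{2\theta},\qquad r_c\sim\frac1{(d-1)!}\Big(\frac{\pi}{2\theta}\Big)^{d-1}.$$

Both depend only on $\epsilon$, $J_0$ and $y$. For example, $d=3$ and $y=x_1x_2$ give $V_{\alpha_*}=\frac{16}7y$ and $N_c\sim7\pi/(32\epsilon)$. At any fixed fraction of $N_c$ below one, the final error is smaller than every power of $\epsilon$.

**The drift criterion misses it.** The usual perturbation argument makes the cross kernel positive by requiring $\|J_W-J_0\|<\sqrt{\kappa_N}$. At the linearized solution this drift is at least $c\epsilon$, as one sees by testing with $\beta=1$, for which $u_\beta(z)=c_0z/|z|$. The criterion therefore covers only $r=O(\epsilon^{-2+2/d})$. Theorem 3.2 reaches $r\asymp\epsilon^{-(d-1)}$, which is polynomially larger for $d\ge3$.

**No admissible output distribution removes it.** For every $\gamma>0$,

$$\int_0^\infty e^{-\gamma s}\psi(s)\,ds=\mathbb E\frac{a^2\gamma}{\gamma^2+a^2}\le\gamma .$$

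Letting $\gamma\to0$ shows that $\psi$, which equals $1$ at the origin, takes negative values. Hence $s_+<\infty$. Untruncated replay is thus unstable for all small $\epsilon$, although the Jacobian drift in the tube is $O(\sqrt\epsilon)$.

## 4 Inheritance by finite networks

Now replace the neuron distribution by $2m$ neurons $(w_k,\pm a_k)$, with the pairs $(w_k,a_k)$ drawn independently. Replace the input distribution by $n$ independent samples. Empirical replay is (2) with the leading $r$ singular vectors of the resulting Jacobian.

**Corollary 4.1.** *Fix a small $\epsilon$ and a finite $N$. The following hold with probability tending to one as $m,n\to\infty$.*

*(a) Under the hypotheses of Theorem 3.2, empirical replay converges. Its final predictor tends to $F(\alpha_\infty)$ in $L^2(\mu)$ in probability.*

*(b) Under the hypotheses of Theorem 3.3, only a null set of initial points in its $r$-dimensional update space converge to weights satisfying*

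$$\big|W_{k,\pm}-w_k\mp\epsilon a_ku_*(w_k)\big|\le\epsilon|a_k|\delta/2\qquad\text{for all }k.$$

The proof is in Appendix D.

## 5 Conclusions

Laziness and low rank are linked assumptions. The distance that neurons travel determines how much of a frozen Jacobian can be reused stably. For two-layer ReLU networks with sign outputs, the limit is reached when a neuron moves a quarter of the shortest retained wavelength.

Our results concern uniform inputs in fixed dimension, the square loss, and continuous time. The instability is slow, and the rise in Theorem 3.3(c) starts from a small loss. We do not determine where unstable trajectories end, and we do not exclude stable equilibria outside the tube. Corollary 4.1 gives no explicit bounds on $m$ and $n$. Whether deep networks obey a similar law remains open.

## REFERENCES

Anonymous. Gradient descent without repeated backpropagation via lazy low-rank Jacobians. Under review at ICLR, 2027.

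F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 2017.

A. Bietti and J. Mairal. On the inductive bias of neural tangent kernels. *NeurIPS*, 2019.

D. Bristow, M. Tharayil, and A. Alleyne. A survey of iterative learning control. *IEEE Control Systems Magazine*, 2006.

L. Chizat, E. Oyallon, and F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.

Y. Dong, P. C. Hansen, M. Hochstenbach, and N. Riis. Fixing nonconvergence of algebraic iterative reconstruction with an unmatched backprojector. *SIAM J. Sci. Comput.*, 2019.

E. Grenier. On the nonlinear instability of Euler and Prandtl equations. *Comm. Pure Appl. Math.*, 2000.

A. Jacot, F. Gabriel, and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.

B. Kaltenbacher, A. Neubauer, and O. Scherzer. *Iterative Regularization Methods for Nonlinear Ill-Posed Problems*. De Gruyter, 2008.

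H. Khalil. *Nonlinear Systems*. Prentice Hall, 2002.

T. Lillicrap, D. Cownden, D. Tweed, and C. Akerman. Random synaptic feedback weights support error backpropagation for deep learning. *Nature Communications*, 2016.

D. Morgan. An analysis of multiple correlation cancellation loops with a filter in the auxiliary path. *IEEE Trans. ASSP*, 1980.

S. Oymak, Z. Fabian, M. Li, and M. Soltanolkotabi. Generalization guarantees for neural networks via harnessing the low-rank structure of the Jacobian. arXiv:1906.05392, 2019.

J. Peetre. On spaces of Triebel–Lizorkin type. *Ark. Mat.*, 1975.

L. Xia, R. Liu, Z. Zhang, Y. Wang, B. Shen, and S. Zhu. LoCA: Forward-only LLM tuning after one-shot calibration with local credit assignment. arXiv:2608.03020, 2026.

M. Zworski. *Semiclassical Analysis*. AMS, 2012.

## A The Cross Kernel: Statements and Proofs

### A.1 Basic estimates

By Cauchy–Schwarz,

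$$\|u_\beta\|_\infty\le\|\beta\|,\qquad|u_\beta(z)-u_\beta(z')|\le\|\beta\|\,\angle(z,z')^{1/2}.\tag{5}$$

Hence $F:\mathcal H\to\mathcal H$ is $1$-Lipschitz with $F(0)=0$, and (3) has unique global solutions. On the set where $\epsilon\|a\|_\infty\|u_\alpha\|_\infty<1/2$, the map $F$ is $C^1$, formula (4) holds, and

$$\|DF(\alpha)-K\|\le\|J_W-J_0\|\le C(\epsilon\|u_\alpha\|_\infty)^{1/2}.\tag{6}$$

Multiplying a harmonic of degree $\ell$ by a coordinate gives harmonics of degrees $\ell\pm1$. So if $\beta$ has degree $\ell$, the components of $u_\beta$ have degrees $\ell\pm1$. Together with $\kappa_\ell\asymp(1+\ell)^{-d}$, this gives

$$\|u_\beta\|_{H^k}\le C_k\|\beta\|_{H^{k-d/2}}\qquad(k\in\mathbb R).\tag{7}$$

Write $\omega_bg(w)=\sup\{|g(w')-g(w)|:\operatorname{dist}(w,w')\le b\}$.

**Lemma A.1.** *For $0<\delta,\epsilon\le1$, we have $\|\omega_{\delta\epsilon}u_\beta\|\le C\sqrt\delta\,\|\beta\|_\epsilon$.*

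*Proof.* Let $p$ be a polynomial of degree $O(M)$, with $M\ge1$. Sobolev embedding on a ball of radius $1/M$ gives

$$|p(w')|^2\le CM^{d-1}\sum_{j\le d}M^{-2j}\int_{B(w',1/M)}|\nabla^jp|^2\,d\mu .$$

Take the supremum over $w'\in B(w,b)$, integrate in $w$, and use $\|\nabla^jp\|\le CM^j\|p\|$. The $L^2$ norm of $\sup_{B(w,b)}|p|$ is then at most $C(1+Mb)^{(d-1)/2}\|p\|$. Applying this to $p$ and to the components of $\nabla p$ yields

$$\|\omega_bp\|\le C\min(1,Mb)(1+Mb)^{(d-1)/2}\|p\|.$$

Split $\beta$ into blocks $\beta_M$ of degrees $M\le1+\ell<2M$, for $M=1,2,4,\dots$. By (5), $\sum_M u_{\beta_M}$ converges uniformly. With $z=\epsilon M$, we have $\|u_{\beta_M}\|\le C(1+z)^{-d/2}\|\beta\|_\epsilon$. Each block therefore contributes at most $C\min(1,\delta z)z^{-1/2}\|\beta\|_\epsilon$. The dyadic sums over $z\le1/\delta$ and $z>1/\delta$ are both $O(\sqrt\delta)\|\beta\|_\epsilon$. □

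*Proof of Proposition 3.1.* The tangential part of $u_*$ is $v$. So the direction of $w+\epsilon au_\alpha(w)$ lies within $b=C\epsilon(\delta+\epsilon)$ of $\phi_{\epsilon a}(w)$, and

$$\big|u_\beta(w+\epsilon au_\alpha(w))-u_\beta(\phi_{\epsilon a}(w))\big|\le(\omega_bu_\beta)(\phi_{\epsilon a}(w)).$$

Since $\operatorname{Jac}\phi_{\epsilon a}=1+O(\epsilon)$, Lemma A.1 lets us replace the first factor in (4) by $U_{\epsilon a}u_\beta$, with $L^2$ error $C\sqrt{\delta+\epsilon}\,\|\beta\|_\epsilon$. By symmetry of $a$, we have $\mathbb E[a^2U_{\epsilon a}]=\psi(\epsilon A)$. Cauchy–Schwarz finishes the proof. □

### A.2 Positive directions

Since $|\psi|\le1$, we always have $|\langle\beta,Gh\rangle|\le\|\beta\|_K\|h\|_K$.

**Lemma A.2.** *Fix $s<s_-$. For small $\epsilon$ and $N\theta\le s$, we have $\langle h,Gh\rangle\ge c\|h\|_K^2$ on $\mathcal H_N$. On all of $\mathcal H$,*

$$\langle h,Gh\rangle\ge c\|h\|_\epsilon^2-C_0\epsilon^d\|h\|^2 .\tag{8}$$

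*Proof.* Let $p$ be a component of $u_h$, so that its degree is at most $s/\theta+1$. For fixed $j$, the function $(iA)^jp$ equals $\nabla^jp(v,\dots,v)$ plus terms with fewer derivatives. Also, $(\nabla^j)^*\nabla^j-(-\Delta)^j$ has order at most $2j-1$, because the principal symbols agree. Consequently,

$$\|(\epsilon A)^jp\|^2\le(s^{2j}+C_j\epsilon)\|p\|^2 .$$

Choose $s'\in(s,s_-)$. By Markov's inequality, the normalized spectral measure of $\epsilon A$ at $p$ gives mass at most $(s/s')^{2j}+C_j\epsilon$ to the complement of $[-s',s']$. On this interval $\psi$ has a positive minimum, and elsewhere $\psi\ge-1$. Taking $j$ large and then $\epsilon$ small proves the first claim.

For (8), split $h=h_1+h_2$ at degree $s_-/(2\theta)$. Then

$$\langle h,Gh\rangle\ge c\|h_1\|_K^2-2\|h_1\|_K\|h_2\|_K-\|h_2\|_K^2 .$$

Now use Young's inequality and $\|h_2\|_K^2\le C\epsilon^d\|h\|^2$. □

### A.3 Negative directions

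Let $G_N$ be the compression of $G$ to $\mathcal H_N$.

**Lemma A.3.** *Fix $s>s_+$. For small $\epsilon$ and $N\theta\ge s$, the operator $G_N$ has at least $c\epsilon^{1-d}$ eigenvalues that are at most $-c_1\epsilon^d$, for a constant $c_1>0$.*

*Proof.* We construct negative directions and count them by averaging over rotations. We work in the complexification.

*Step 1 (wave packets).* Choose $t>0$ with $t\|v\|_\infty<s$ and $\psi(t\|v\|_\infty)<0$. Choose coordinates in which $v(e_1)=\|v\|_\infty e_2$. Since $y$ is even, $v(-e_1)=-v(e_1)$.

Let $\zeta=w_1+iw_2$, and let $\Gamma$ be the great circle $\zeta=e^{i\vartheta}$. For fixed $k$ and even $\nu\asymp1/\epsilon$, define $h_\nu\in\mathcal H$ by $V_{h_\nu}=w_1^{2k}\zeta^\nu$ on $\mathbb S$. Its degrees lie in $[\nu-2k,\nu+2k]$, and

$$u_{h_\nu}=\nu\zeta^{\nu-1}\big(w_1^{2k}\nabla\zeta+O(\epsilon)\big).$$

After normalization, $|u_{h_\nu}|^2d\mu$ converges weakly to the probability measure $\pi_k\propto\cos^{4k}\vartheta\,d\vartheta$ on $\Gamma$.

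*Step 2 (their phase).* The region $|\zeta|<1/2$ contributes exponentially little. Outside it, Taylor expansion gives

$$(\zeta\circ\phi_{\epsilon a})^{\nu-1}=\zeta^{\nu-1}\big(e^{a\nu\epsilon\,v\cdot\nabla\zeta/\zeta}+O(\epsilon)\big).$$

On $\Gamma$ we have $v\cdot\nabla\zeta/\zeta=iv_\Gamma$, where $v_\Gamma$ is the component of $v$ along the circle. Hence

$$\frac{\langle h_\nu,Gh_\nu\rangle}{\|h_\nu\|_K^2}=\int_\Gamma\psi(\nu\epsilon\,v_\Gamma)\,d\pi_k+o(1).$$

This holds uniformly over rotations of $v$ and over $\nu\epsilon$ in compact subsets of $(0,\infty)$. At both $\pm e_1$ we have $v_\Gamma=\|v\|_\infty$. We can therefore fix $k$ so that the integral is negative when $\nu\epsilon=t$.

For $g\in O(d)$, put $h_{\nu,g}=h_\nu\circ g^{-1}/\|h_\nu\|$. Note that $\|h_{\nu,g}\|_K^2\ge c\epsilon^d$. By continuity, there are an interval $I$ around $t$ and a neighborhood $\mathcal U$ of the identity such that

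$$h_{\nu,g}\in\mathcal H_N,\qquad\langle h_{\nu,g},Gh_{\nu,g}\rangle\le-2c_1\epsilon^d\qquad(\nu\epsilon\in I,\ g\in\mathcal U).$$

*Step 3 (counting).* Let $P$ be the spectral projection of $G_N$ onto $(-\infty,-c_1\epsilon^d]$. By (8), $G_N\ge-C_0\epsilon^d$, so each packet above has $\|Ph_{\nu,g}\|^2\ge c_1/C_0$.

Let $Q_\ell$ project onto the harmonics of degree $\ell$. These spaces are inequivalent irreducible representations of $O(d)$, of dimension $\asymp\ell^{d-2}$. Schur's lemma gives

$$\int_{O(d)}\|Ph_{\nu,g}\|^2\,dg\le C\epsilon^{d-2}\sum_{|\ell-\nu|\le2k}\operatorname{tr}(PQ_\ell).$$

Summing over the even $\nu$ with $\nu\epsilon\in I$ yields $c/\epsilon\le C\epsilon^{d-2}\operatorname{rank}P$. □

## B Convergence below the Critical Rank

The smallest retained eigenvalue can be of order $\epsilon^d$. We therefore need an approximate equilibrium that is accurate to high order.

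**Lemma B.1.** *For every integer $q\ge1$, all small $\epsilon$, and all $N\le\infty$, there is $\tilde\alpha\in\mathcal H_N$ with*

$$\|\tilde\alpha-\Pi\alpha_*\|\le C_q\epsilon,\qquad\|\Pi(y-F(\tilde\alpha))\|\le C_q\epsilon^q,\qquad\|(I-\Pi)(y-F(\tilde\alpha))\|\le C_qN^{-q}.$$

*Proof.* Put $\mathcal N=F-K$, and let $\alpha$ range over a convex set that is bounded in every Sobolev norm. For small $|t|$, the maps

$$T_t(w)=\frac{w+tu_\alpha(w)}{|w+tu_\alpha(w)|}$$

are diffeomorphisms with $T_0=\mathrm{id}$. Each of their derivatives in $(t,w)$ is bounded uniformly in $\alpha$. The adjoint of composition with $T_t$ is $T_t^\dagger g=(g/\operatorname{Jac}T_t)\circ T_t^{-1}$. Differentiating in $t$ gives $\|T_t^\dagger g-g\|_{H^k}\le C_k|t|\,\|g\|_{H^{k+1}}$. By (4),

$$\langle\beta,D\mathcal N(\alpha)h\rangle=\mathbb E\big[a^2\langle u_\beta,T_{\epsilon a}^\dagger u_h-u_h\rangle\big].$$

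Duality and (7) now show, on the same set, that

$$\|\mathcal N(\alpha)-\mathcal N(\alpha')\|_{H^k}\le C_k\epsilon\,\|\alpha-\alpha'\|_{H^{k+1}}.\tag{9}$$

Define $\alpha^{(0)}=0$ and $\alpha^{(j+1)}=K^{-1}\Pi(y-\mathcal N(\alpha^{(j)}))$, so that $\alpha^{(1)}=\Pi\alpha_*$. The operator $K^{-1}\Pi:H^{k+d}\to H^k$ is bounded uniformly in $N$. By induction using (9), $\alpha^{(j+1)}-\alpha^{(j)}=O(\epsilon^j)$ in every Sobolev norm.

Take $\tilde\alpha=\alpha^{(q)}$, which gives the first bound. The second follows from $\Pi(y-F(\tilde\alpha))=K(\alpha^{(q+1)}-\alpha^{(q)})$. The third holds because $y-F(\tilde\alpha)$ is bounded in $H^q$. □

**Lemma B.2.** *Let $t_\epsilon=\frac14\log(1/\epsilon)$. There is $\chi_\epsilon\to0$ such that, for every $N$ and every target $y'$ with $\|y'-y\|\le\epsilon$, replay satisfies $\|\alpha_{t_\epsilon}-\Pi\alpha_*\|\le\chi_\epsilon$.*

*Proof.* The linearized path $\bar\alpha_t=(I-e^{-tK})\Pi\alpha_*$ is bounded. By (6), it solves the replay equation for $y'$ up to an error $C\sqrt\epsilon$. Since $F$ is $1$-Lipschitz, Grönwall's inequality gives $\|\alpha_t-\bar\alpha_t\|\le C\sqrt\epsilon\,e^t$. Take $\chi_\epsilon=C\epsilon^{1/4}+\|e^{-t_\epsilon K}\alpha_*\|$. □

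*Proof of Theorem 3.2.* Here $\kappa_N\ge c\epsilon^d$, so $\|h\|_\epsilon\le C\|h\|_K$ on $\mathcal H_N$. Proposition 3.1 and Lemma A.2 give a fixed $\delta>0$ such that

$$\langle h,DF(\alpha)h\rangle\ge c\kappa_N\|h\|^2\qquad(h\in\mathcal H_N)\tag{10}$$

for all $\alpha\in\mathcal T_\delta$.

Take $\tilde\alpha$ from Lemma B.1 with $q=d+k$. Let $\mathcal B\subset\mathcal H_N$ be the ball of radius $\delta/2$ around it. If $N$ exceeds a fixed $N_0$, then $\mathcal B\subset\mathcal T_\delta$ by (5). If $N\le N_0$, then (10) holds on $\mathcal B$ directly by (6).

By Lemma B.2, the trajectory enters $\mathcal B$. Inside $\mathcal B$,

$$\tfrac12\tfrac d{dt}\|\alpha_t-\tilde\alpha\|^2\le-c\kappa_N\|\alpha_t-\tilde\alpha\|^2+C_k\epsilon^{d+k}\|\alpha_t-\tilde\alpha\|,$$

so it never leaves. Since $\ddot\alpha=-\Pi DF(\alpha)\dot\alpha$, inequality (10) makes $\|\dot\alpha\|$ decay exponentially. The limit $\alpha_\infty$ therefore exists, satisfies $\|\alpha_\infty-\tilde\alpha\|\le C_k\epsilon^k$, and is asymptotically stable by (10).

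The case $k=1$ gives convergence and the first bound. The second follows from Lemma B.1, the Lipschitz bound on $F$, and $\epsilon\le C/N$. This argument requires $\epsilon\le\epsilon_k$. For larger $\epsilon$, the cutoff $N$ is bounded and we enlarge $C_k$. □

## C Instability above the Critical Rank

### C.1 An unstable eigenvalue

A negative direction of a nonsymmetric operator need not produce an unstable eigenvalue. We use the abundance of negative directions in Lemma A.3 to force one through a trace estimate.

*Proof of Theorem 3.3(a).* Let $L$ be the compression of $DF(\alpha)$ to $\mathcal H_N$. Put $\eta=\sqrt{\delta+\epsilon}$, $D=\epsilon^{1-d}$ and $\lambda=C_0\epsilon^d$. By (8), $B=G_N+\lambda\ge c(K+\epsilon^d)$. Define

$$Z=K^{1/2}B^{-1/2},\qquad X_0=B^{-1/2}G_NB^{-1/2},\qquad E=B^{-1/2}(L-G_N)B^{-1/2}.$$

Then $\|Z\|\le C$ and, uniformly in $N$,

$$\|Z\|_F^2\le C\sum_\ell(1+\ell)^{d-2}\frac{\kappa_\ell}{\kappa_\ell+\epsilon^d}\le CD .$$

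We have $\|X_0h\|\le C\|Zh\|$, and Proposition 3.1 gives $\|Eh\|\le C\eta\|Zh\|$. For small $\eta$, set

$$X=B^{1/2}(L+\lambda)^{-1}LB^{-1/2}=X_0+(I+E)^{-1}E(I-X_0).$$

Both $X$ and $X_0$ have operator norm at most $C$ and squared Hilbert–Schmidt norm at most $C_1D$. Moreover, $\|X-X_0\|_F\le C\eta\sqrt D$. Telescoping gives

$$|\operatorname{tr}X^j-\operatorname{tr}X_0^j|\le C^j\eta D\qquad(j\ge2).\tag{11}$$

By Lemma A.3, the symmetric operator $X_0$ has at least $cD$ eigenvalues that are at most $-2b$, where $b=c_1/(2C_0)$. Consider the polynomial

$$q(x)=x^2\Big(\frac{1-x}{1+b}\Big)^{2p}.$$

It is nonnegative on the real line, so we can fix $p$ large enough that $\operatorname{tr}q(X_0)\ge3C_1D$. By (11), we can then fix $\delta$ so that $|\operatorname{tr}q(X)|\ge2C_1D$ for all small $\epsilon$.

Suppose every eigenvalue $x_i$ of $X$ satisfied $|1-x_i|\le1+b$. The trace of a trace-class operator is the sum of its eigenvalues (Lidskii), and $\sum_i|x_i|^2\le\|X\|_F^2$ (Weyl). We would get $|\operatorname{tr}q(X)|\le C_1D$, a contradiction.

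So some eigenvalue has $|1-x|>1+b$. It satisfies $1-x=\lambda/(z+\lambda)$ for an eigenvalue $z$ of $L$. Hence $\operatorname{Re}z\le-\lambda b/(1+b)$. Since the linearization of (3) is $-L$, this proves the first claim.

For the second, take any sequence of equilibria with $\|\alpha\|\le R$ and $\epsilon\to0$. By (6), $\|K(\alpha-\Pi\alpha_*)\|\le C_R\sqrt\epsilon$. Since $N\to\infty$ and $K$ is injective on $\mathcal H$, the sequence converges weakly to $\alpha_*$. By (5) and Arzelà–Ascoli, $u_\alpha\to u_*$ uniformly. □

### C.2 Almost no trajectory converges in the tube

**Lemma C.1.** *Let $b$ be a $C^1$ vector field on a neighborhood $\Omega$ of a compact set $\mathcal T\subset\mathbb R^r$. Suppose $Db$ has an eigenvalue of positive real part at every point of $\mathcal T$. There is $\eta>0$ with the following property. If $\hat b$ is globally Lipschitz and $\hat b-b$ is $\eta$-Lipschitz on $\Omega$, then the initial points whose $\hat b$-trajectories converge to a point of $\mathcal T$ form a null set.*

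*Proof.* Fix a point of $\mathcal T$, with derivative $\Lambda$. Choose $\gamma>0$ below the largest real part of its eigenvalues, such that $\Lambda-\gamma$ and its negative share no eigenvalue. The Lyapunov equation

$$(\Lambda-\gamma)^\top Q+Q(\Lambda-\gamma)=I$$

then has a real symmetric solution. Testing it on an eigenvector whose eigenvalue has real part above $\gamma$ shows that $e^\top Qe>0$ for some real $e$.

On a small closed ball around the point, and for small $\eta$, the difference $g$ of two trajectories satisfies $\|\dot g-\Lambda g\|\le\|g\|/(2\|Q\|)$. Therefore $\frac d{dt}g^\top Qg\ge2\gamma\,g^\top Qg$. If both trajectories stay in the ball forever, then $g^\top Qg\le0$ initially. The closed set of points trapped in the ball thus meets each line parallel to $e$ at most once. By Fubini's theorem it is null.

Cover $\mathcal T$ by the interiors of finitely many such balls. A trajectory converging to a point of $\mathcal T$ lies in one of the trapped sets at some integer time. Flow maps are bi-Lipschitz, so the preimages of these sets are null. □

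For finite $N$, the set $\mathcal T_\delta\cap\mathcal H_N$ is compact. Theorem 3.3(b) follows with $\hat b=b=\Pi(y-F)$.

### C.3 The loss rises from the standard initialization

*Proof of Theorem 3.3(c).* Fix $T\ge3$, and let $\epsilon\to0$ with any admissible $N$. We obtain an amplification factor $ce^T$, with $c$ independent of $T$.

*Step 1 (the target).* By Lemma A.3 and (8), $G_N$ has a real unit eigenvector $h$ with eigenvalue $-\gamma$, where $\gamma\asymp\epsilon^d$ and $\|h\|_K^2\le C\gamma$. Put

$$\rho=\sqrt{\chi_\epsilon+\epsilon},\qquad y'=y+\rho\gamma h .$$

The operators $U_{\epsilon a}$ are uniformly bounded on $H^{d/2}$, so (7) and duality give $\|Gh\|_{H^d}\le C$. Since $\gamma h=-\Pi Gh$, it follows that $\|K^{-1}y'-\alpha_*\|\le C\rho\to0$.

*Step 2 (growth).* Take $\tilde\alpha$ from Lemma B.1 with $q=d+1$, so that $\|y-F(\tilde\alpha)\|\le C\epsilon\gamma$. Write

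$$g_t=\alpha_t-\tilde\alpha=\rho(e^{\gamma t}-1)h+z_t .$$

Lemma B.2 gives $\|z_{t_\epsilon}\|=o(\rho)$. While $t\le T/\gamma$ and $\|z_t\|\le\rho$, the segment from $\tilde\alpha$ to $\alpha_t$ lies in a tube of radius $o(1)$. Integrating Proposition 3.1 along it gives

$$\dot z=-G_Nz-E_tg+\Pi(y-F(\tilde\alpha)),\qquad|\langle\beta,E_tg\rangle|\le o(1)\|\beta\|_\epsilon\|g\|_K .$$

By (8) and Young's inequality,

$$\tfrac d{dt}\|z\|^2+c\|z\|_K^2\le C\gamma\|z\|^2+o(\gamma\rho^2).$$

Grönwall's inequality shows that $\|z_t\|\le\rho$ persists until time $T/\gamma$, and that

$$\sup_{[t_\epsilon,T/\gamma]}\|z\|^2+\int_{t_\epsilon}^{T/\gamma}\|z\|_K^2\,dt=o(\rho^2).\tag{12}$$

Thus $\alpha$ moves at least $\rho e^T/2$ during $[(T-1)/\gamma,T/\gamma]$. At some time $t_2$ in this interval, the residual $R_t=y'-F(\alpha_t)$ satisfies $\|R_{t_2}\|\ge\rho\gamma e^T/2$.

*Step 3 (an earlier small residual).* On $[t_\epsilon,1/\gamma]$, Proposition 3.1 gives, for all $\beta\in\mathcal H$,

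$$|\langle\beta,R_t\rangle|\le m_t\|\beta\|_\epsilon,\qquad m_t=C\big(\|g_t\|_K+\rho\sqrt\gamma\big).\tag{13}$$

By (12), $\int_{t_\epsilon}^{1/\gamma}m_t^2\,dt\le C\rho^2$. Choose $t_1\in[1/(2\gamma),1/\gamma]$ with $m_{t_1}^2\le C\rho^2\gamma$. For $\beta\perp\mathcal H_N$ we have $\|\beta\|_\epsilon\le C\sqrt\gamma\|\beta\|$. Hence $\|(I-\Pi)R_{t_1}\|\le C\rho\gamma$.

For the retained part, put $Y=\|\Pi R_t\|^2$, which is positive because the trajectory is not stationary. Taking $\beta=\Pi R_t$ in (13), and using Proposition 3.1 and (8), gives

$$\dot Y\le-c\|\Pi R_t\|_\epsilon^2+C\gamma Y\le-cY^2/m_t^2+C\gamma Y .$$

Integrate the resulting inequality for $1/Y$ and apply Cauchy–Schwarz:

$$\frac1{Y(t_1)}\ge c\int_{t_\epsilon}^{t_1}\frac{dt}{m_t^2}\ge\frac{c\,(t_1-t_\epsilon)^2}{\int_{t_\epsilon}^{t_1}m_t^2\,dt}\ge\frac c{\rho^2\gamma^2}.$$

So $0<\|R_{t_1}\|\le C\rho\gamma$, and $\|R_{t_2}\|\ge ce^T\|R_{t_1}\|$. Choose $T$ with $ce^T\ge M$. □

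## D Finite Width and Sample Size

*Proof of Corollary 4.1.* Here $\epsilon$ and $N$ are fixed, and all limits are in probability. We give $\mathbb R^n$ the normalized inner product.

*Step 1 (singular vectors).* The empirical tangent kernel differs from the sampled population kernel by $O(1/m)$ in expected squared Hilbert–Schmidt norm. The harmonic expansion of the population kernel converges uniformly, because $\sum_\ell(1+\ell)^{d-2}\kappa_\ell<\infty$. Any finite family of sampled orthonormal harmonics is asymptotically orthonormal.

The gap $\kappa_N>\kappa_{N+2}$ therefore gives linear isometries $\iota$ from $\mathcal H_N$ onto the leading empirical eigenspace such that $\iota\beta-(\beta(x_i))_{i\le n}\to0$, uniformly over unit $\beta$. In these coordinates, empirical replay is a globally Lipschitz vector field $\hat b$ on $\mathcal H_N$. The neurons are paired, so the initial output vanishes and $\hat b(0)\to\Pi y$.

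*Step 2 (vector fields).* Define

$$\hat u_\beta(z)=\frac1n\sum_i(\iota\beta)_i\,\mathbf 1\{z\cdot x_i>0\}\,x_i .$$

The uniform law of large numbers for halfspaces gives $\hat u_\beta(z)\to u_\beta(z)$, uniformly over $z$ and unit $\beta$. At almost every point of any line with direction $h$, the derivative of $-\langle\beta,\hat b(\alpha)\rangle$ is

$$\frac1{2m}\sum_{k,\pm}a_k^2\,\hat u_\beta\big(w_k\pm\epsilon a_k\hat u_\alpha(w_k)\big)\cdot\hat u_h(w_k).$$

Let $\mathcal C=\{\alpha\in\mathcal H_N:\|u_\alpha\|_\infty\le\|\alpha_*\|+2\}$, a compact convex set. By (5) and the uniform law of large numbers over the neurons, the sum converges to (4), uniformly over unit $\beta,h$ and $\alpha\in\mathcal C$. Thus $\hat b-\Pi(y-F)$ tends to zero on $\mathcal C$, both uniformly and in Lipschitz constant.

*Step 3 (the two cases).* In case (a), the population trajectory stays in the interior of $\mathcal C$ and converges to $\alpha_\infty$, near which (10) holds. With probability tending to one, a fixed small ball around $\alpha_\infty$ is invariant for $\hat b$, the flow contracts on it, and the empirical trajectory enters it. The empirical trajectory therefore converges, and its limit tends to $\alpha_\infty$. The law of large numbers then gives convergence of the predictor.

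In case (b), the points $w_k$ with $a_k\ne0$ become dense in $\mathbb S$. By (5), the stated condition on the weights implies

$$\|u_\alpha-u_*\|_\infty\le\delta/2+o(1)(1+\|\alpha\|).$$

Since $\|\alpha\|\le\kappa_N^{-1/2}\|u_\alpha\|_\infty$, this forces $\alpha\in\mathcal T_\delta$. Theorem 3.3(a) and Lemma C.1 complete the proof. □
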